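\documentclass[5p,twocolumn,preprint]{elsarticle}

\usepackage{amsthm,amsmath,amssymb,amsfonts}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ceil}[1]{\left\lceil#1\right\rceil}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Zbb}{\mathbb{Z}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof that an Expert Projective Cone Scheduler Can Be
  Emulated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Master proposed a multiplicative weights algorithm that learns to
  imitate a projective cone scheduler without knowing the time
  horizon. The main theorem of that work bounds the average loss over
  $T$ slots and $n$ queues by $O(\ln(T)\sqrt{\ln(n)/T})$, whatever the
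  arrivals. In this paper, we prove the theorem, with a smaller
  constant, from two facts: a normalized weight is at most one, and no
  loss is negative. The proof uses no regret theorem and no
  epoch-by-epoch analysis, and the same few lines give the finite
  horizon bound. It also avoids a false step in the original argument.
  A two-queue example shows why that step fails and that the factor
  $\ln(T)$ is necessary for this algorithm. We correct one misprint in
  the original formulas and show that the theorem is false if it is
  left in place.
\end{abstract}

\end{frontmatter}

\section{Introduction\label{sec:intro}}

The decisions of a skilled scheduler are usually much easier to record
than the priorities behind them. Master~\cite{Master} showed how such
records can be used when the expert follows a projective cone
scheduling (PCS) policy~\cite{Armony,Ross}. The learner keeps one
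weight for each unknown parameter and rescales the weights whenever
its decision differs from the expert's. When the horizon is unknown,
the learning rate is lowered each time the elapsed time doubles, and
the weights are retained. The main result,
\cite[Theorem~2]{Master}, states that the average loss is then
$O(\ln(T)\sqrt{\ln(n)/T})$.

In this paper, we give a short and self-contained proof of that
result. The original argument has three layers. It derives a finite
horizon bound from the regret theorem for multiplicative
weights~\cite[Corollary~2.2]{Arora}, asserts that this bound holds for
arbitrary initial weights, and adds up the bounds over the epochs. We
instead write the last estimate as one product over the whole run. Its
entries are at most one, which bounds the sum of the losses
\emph{weighted by the learning rates}. The losses are non-negative, so
every rate in this sum may be replaced by the last one. The weights at
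the start of an epoch never appear. This matters because the assertion
about initial weights is false, as we show by example.

The closest earlier work is that of B\"armann et
al.~\cite{Barmann17,Barmann18} on inverse optimization, on
which~\cite{Master} is based. The non-negativity of the loss is their
observation. They use a fixed rate and suggest the standard doubling
trick or an anytime variant when the horizon is unknown. Sakaue, Bao
and Tsuchiya~\cite{Sakaue} obtain an anytime bound without the factor
$\ln(T)$ from the theory of follow-the-regularized-leader. Recent
methods even have regret independent of $T$, with polynomial
dependence on the dimension~\cite{Cai,Sakaue26,Gupta}. These results
concern other algorithms and do not imply the theorem considered here.

Our tools are classical. The estimate of $1-u$ by exponentials is the
usual one for this update~\cite{Arora,CMS}, and for a constant rate our
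calculation is a condensed form of the textbook one. Sums weighted by
step sizes are standard in the analysis of mirror descent for offline
optimization~\cite{Beck}. In online learning they do not generally
control the regret, which can be linear when the rate
decreases~\cite{Orabona,Fang}. Our contribution is to observe that the
sign of the emulation loss removes this obstacle, so that a single
calculation handles both known and unknown horizons.

Section~\ref{sec:dynamics} fixes the model, and
Section~\ref{sec:algos} contains the entire proof. The example is in
Section~\ref{sec:example}. Section~\ref{sec:extensions} treats other
readings of the formulas in~\cite{Master}, and
Section~\ref{sec:conclusions} concludes.

\section{Projective Cone Scheduling Dynamics\label{sec:dynamics}}

There are $n \geq 2$ queues and a finite set $\Scal \subset \Zbb_+^n$
of service configurations.\footnote{For $n=1$ there is nothing to
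  learn and the loss below is zero.} In slot $t$ the expert sees the
backlog $x_t \in \Zbb_+^n$ and selects an $s_t \in \Scal$ that
maximizes $\ip{s}{Bx_t}$, with ties resolved by a fixed order on
$\Scal$. The unknown matrix $B$ is symmetric and positive-definite,
and none of its off-diagonal entries is positive. The next backlog is
\begin{equation*}
  x_{t+1} = x_t - \min\set{s_t,x_t} + a_t,
\end{equation*}
where the minimum is entrywise and the arrivals $a_t \in \Zbb_+^n$ are
arbitrary. We write
\begin{equation*}
  p = \frac{n(n+1)}{2}, \qquad
  D = \max_{u,v \in \Scal}\norm{u-v}_\infty,
\end{equation*}
and $y_t = x_t/\norm{x_t}_1$, with $y_t = 0$ if $x_t = 0$.

Scale $B$ so that the numbers $b(i,j) = \abs{B(i,j)}$, $i \leq j$,
form a probability vector $b \in \Rbb^p$. For $u,y \in \Rbb^n$ define
$\phi(u,y) \in \Rbb^p$ by
\begin{equation*}
  \phi(u,y)(i,j) =
  \begin{cases}
    u(i)y(i), & i = j,\\
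    -u(i)y(j) - u(j)y(i), & i < j.
  \end{cases}
\end{equation*}
This map is linear in $u$ and satisfies
\begin{equation}
  \norm{\phi(u,y)}_\infty \leq \norm{u}_\infty\norm{y}_1.
  \label{eq:width}
\end{equation}
Since $\ip{s}{By} = \ip{b}{\phi(s,y)}$, the expert's decision is
$s_t = \mu(y_t;b)$, where
\begin{equation}
  \mu(y;c) = \arg\max_{s \in \Scal}\ip{c}{\phi(s,y)}.
  \label{eq:mu}
\end{equation}

This is the definition of $\mu$ in \cite[Eq.~(3)]{Master}. Its
abbreviation in \cite[Eq.~(5)]{Master} counts each diagonal term
twice, and the extra factor is carried into the printed loss and
update. We treat this as a misprint and count the diagonal once
throughout. The proof in~\cite{Master} needs the same correction for
its claim that the update vectors lie in $[-1,1]^p$.
Section~\ref{sec:extensions} shows that the main theorem is false for
the uncorrected formulas.

\section{The Learning Algorithm\label{sec:algos}}

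Both algorithms of~\cite{Master} are instances of
Algorithm~\ref{algo}; they differ only in the rates $\eta_t$.
Products, quotients, functions and inequalities involving vectors are
understood entrywise. The loss in slot $t$ is
\begin{equation*}
  \ell_t = \ip{\hat b_t - b}{\phi(\delta_t,y_t)},
\end{equation*}
where $\hat b_t$ is the current estimate and $\delta_t$ is the
learner's decision minus the expert's.

\begin{algorithm}
  \SetKwInOut{Input}{Input}
  \SetKwInOut{Output}{Output}

  \Input{observations $(y_t,s_t)$ and rates $\eta_t$}

  \Output{estimates $\hat b_t$ and decisions $\hat s_t$}

  $w_1 \leftarrow (1,\dots,1) \in \Rbb^p$

  \For{$t = 1,2,\dots$}{

    $\hat b_t \leftarrow w_t/\sum_{i \leq j} w_t(i,j)$

    $\hat s_t \leftarrow \mu(y_t;\hat b_t)$, \quad
    $\delta_t \leftarrow \hat s_t - s_t$

    $m_t \leftarrow \phi(\delta_t,y_t)/\norm{\delta_t}_\infty$, or $0$
    if $\delta_t = 0$

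    $w_{t+1} \leftarrow w_t(1-\eta_t m_t)$

  }
  \caption{The update of~\cite{Master}\label{algo}}
\end{algorithm}

\subsection{A Finite Horizon Algorithm}

The finite horizon algorithm knows $T$ and takes
$\eta_t = \sqrt{\ln(p)/T}$. Allowing the rates to decrease costs
nothing, so we do so from the start. The last assertion below is
\cite[Theorem~1]{Master}.

\begin{theorem}
  \label{thrm:finite}
  If $\frac12 \geq \eta_1 \geq \dots \geq \eta_T > 0$, then
  $\ell_t \geq 0$ for all $t \leq T$ and
  \begin{equation}
    \sum_{t=1}^T \ell_t
    \leq \frac{D}{\eta_T}\Big(\ln(p) + \sum_{t=1}^T \eta_t^2\Big).
    \label{eq:main}
  \end{equation}
  In particular, for $T > 4\ln(p)$ the finite horizon algorithm
  satisfies
  \begin{equation*}
    0 \leq \frac1T\sum_{t=1}^T \ell_t \leq 2D\sqrt{\frac{\ln(p)}{T}}.
  \end{equation*}
\end{theorem}
\begin{proof}
  Put $v_t = \ip{\hat b_t}{m_t}$ and $r_t = v_t - \ip{b}{m_t}$. Since
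  $\hat s_t$ is optimal for $\hat b_t$ and $s_t$ is optimal for $b$,
  we have $v_t \geq 0 \geq \ip{b}{m_t}$. Hence $r_t \geq 0$ and
  $0 \leq \ell_t = \norm{\delta_t}_\infty r_t \leq Dr_t$.

  By~\eqref{eq:width}, $\abs{m_t} \leq 1$, so the weights stay
  positive and $\abs{v_t} \leq 1$. Slot $t$ multiplies their sum by
  $1-\eta_t v_t$. Using $e^{-u-u^2} \leq 1-u \leq e^{-u}$ for
  $\abs{u} \leq \frac12$,\footnote{For the left inequality,
    $\ln(1-u)+u+u^2$ vanishes at $0$, and its derivative
    $u(1-2u)/(1-u)$ has the sign of $u$ for $\abs{u} < \frac12$.} we
  get
  \begin{align*}
    1 \geq \hat b_{T+1}
    &= \frac1p\prod_{t=1}^T \frac{1-\eta_t m_t}{1-\eta_t v_t}\\
    &\geq \frac1p\exp\sum_{t=1}^T\big(\eta_t(v_t-m_t)-\eta_t^2\big).
  \end{align*}
  Taking logarithms and averaging the entries against $b$ gives
  \begin{equation}
    \sum_{t=1}^T \eta_t r_t \leq \ln(p) + \sum_{t=1}^T \eta_t^2.
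    \label{eq:weighted}
  \end{equation}
  Now \eqref{eq:main} follows from $\eta_T\ell_t \leq D\eta_t r_t$.
\end{proof}

\subsection{An Infinite Horizon Algorithm}

Let $T_k = 2^k \cdot 4\ln(p)$ for $k \geq 0$. The infinite horizon
algorithm takes\footnote{For $t \leq T_0$ the pseudocode
  in~\cite{Master} divides by $T_{-1}=0$. We use the rate
  $\sqrt{\ln(p)/T_0} = \frac12$ that its proof assigns to the first
  epoch. Section~\ref{sec:extensions} shows that any rates in
  $[0,\frac12]$ would do in these slots.}
\begin{equation}
  \eta_t =
  \begin{cases}
    1/2, & 0 < t \leq T_0,\\
    \sqrt{\ln(p)/T_k}, & T_k < t \leq T_{k+1}.
  \end{cases}
  \label{eq:rates}
\end{equation}
For $T \geq T_0$, the bound claimed in \cite[Theorem~2]{Master} is
\begin{equation*}
  U_T = 2\sqrt2\,DL\sqrt{\frac{\ln(p)}{T}}, \qquad
  L = \ceil{\log_2\frac{2T}{T_0}}.
\end{equation*}

\begin{theorem}
  \label{thrm:infinite}
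  For every $T \geq T_0$, the infinite horizon algorithm satisfies
  \begin{equation*}
    0 \leq \frac1T\sum_{t=1}^T \ell_t
    \leq D(L+1)\sqrt{\frac{\ln(p)}{T}} \leq U_T.
  \end{equation*}
\end{theorem}
\begin{proof}
  As a function of real $t$, $\eta_t^2$ is a non-increasing staircase
  with area $\ln(p)$ under each step. The first $L$ steps cover
  $(0,T]$, so $\sum_{t \leq T}\eta_t^2 \leq L\ln(p)$. Also
  $\eta_T \geq \sqrt{\ln(p)/T}$. Substitute both
  into~\eqref{eq:main}, and note that $L+1 \leq 2L$.
\end{proof}

\subsection{A Concentration Bound}

The tail estimate \cite[Theorem~3]{Master} follows from Markov's
inequality, as it does there.

\begin{theorem}
  For $T \geq T_0$ and $\epsilon > 0$, let $f_T(\epsilon)$ be the
  proportion of slots $t \leq T$ in which the infinite horizon
  algorithm has $\ell_t > U_T+\epsilon$. Then
  $f_T(\epsilon) \leq U_T/(U_T+\epsilon)$, which tends to zero as
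  $T \to \infty$.
\end{theorem}
\begin{proof}
  No loss is negative, so $(U_T+\epsilon)f_T(\epsilon)$ is at most the
  average loss, which is at most $U_T$.
\end{proof}

\section{A Worst-Case Demonstration\label{sec:example}}

Nothing in the rest of the paper is needed for the proofs above. Here
we explain why the original route cannot be followed. The proof
in~\cite{Master} bounds the loss of epoch $k$ by
$2D\sqrt{T_k\ln(p)}$, regardless of the inherited weights. These
bounds form a geometric series, so they would give a total loss of
$O(\sqrt{T})$. The next result rules this out and shows that
Theorem~\ref{thrm:infinite} has the right order in $T$. As in the lower
bounds of Orabona and P\'al~\cite{Orabona}, we first drive a weight
down and then make the learner recover it at a small rate.

\begin{theorem}
  \label{thrm:lower}
  There is a two-queue PCS expert such that, for every sufficiently
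  large $N$, some arrival sequence makes the infinite horizon
  algorithm incur
  \begin{equation*}
    \sum_{t=1}^{2N}\ell_t \geq \frac{\sqrt{N}\ln(N)}{96}.
  \end{equation*}
\end{theorem}
\begin{proof}
  List parameters in the order $(1,1),(1,2),(2,2)$ and write
  $w_t = (\alpha_t,\beta_t,\gamma_t)$. Take $b = (1,2,5)/8$, for which
  $B$ is positive-definite, and
  \begin{equation*}
    \Scal = \set{(2,1),\,(0,0),\,(4,2),\,(0,1)},
  \end{equation*}
  with ties going to the earlier element. Let $x_t = (1,0)$ for
  $t \leq N$ and $x_t = (0,1)$ afterwards. The expert selects $(2,1)$
  in the first phase and $(0,1)$ in the second. Either choice empties
  the system, so the arrivals $a_t = x_{t+1}$ produce these backlogs.
  For large $t$ we have $1/t \leq \eta_t^2 \leq 9/(4t)$.

  In the first phase the learner selects $(4,2)$ if
  $2\alpha_t > \beta_t$ and $(0,0)$ if $2\alpha_t < \beta_t$. Thus
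  $m_t = \xi_t(1,-\frac12,0)$, where $\xi_t = \pm1$ is the sign of
  $2\alpha_t-\beta_t$. Equality never occurs. Indeed,
  $q_t = 1/\eta_t$ lies in $\Zbb[\sqrt2]$, and a first equality in
  slot $j+1$ would give
  \begin{equation*}
    2^{j+1}\prod_{t \leq j}(q_t-\xi_t) = \prod_{t \leq j}(2q_t+\xi_t),
  \end{equation*}
  which reads $0=1$ modulo $2\Zbb[\sqrt2]$.

  The ratio $\alpha_t/\beta_t$ starts at $1$. It falls only when it
  exceeds $\frac12$, and is then multiplied by at least $\frac25$. It
  therefore stays at least $\frac15$. Meanwhile each slot multiplies
  $\alpha_t\beta_t^2$ by
  \begin{equation*}
    1-\tfrac34\eta_t^2-\tfrac14\xi_t\eta_t^3 \leq e^{-\eta_t^2/2}.
  \end{equation*}
  Hence
  $\beta_{N+1}^3 \leq 5\alpha_{N+1}\beta_{N+1}^2 = O(N^{-1/2})$, while
  $\gamma_{N+1} = 1$.

  In the second phase the learner selects $(4,2)$ as long as
  $\beta_t/\gamma_t < \frac14$. In such a slot
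  $\phi(\delta_t,y_t) = (0,-4,1)$, so
  $\ell_t \geq -\ip{b}{\phi(\delta_t,y_t)} = \frac38$. The update
  multiplies $\beta_t/\gamma_t$ by
  \begin{equation*}
    \frac{1+\eta_t}{1-\eta_t/4} \leq e^{2\eta_t} \leq e^{3/\sqrt{N}}.
  \end{equation*}
  This ratio starts at $O(N^{-1/6})$, so it is still $O(N^{-1/12})$
  after any $j \leq \sqrt{N}\ln(N)/36$ such slots. For large $N$,
  at least $\sqrt{N}\ln(N)/36$ slots in $(N,2N]$ therefore have loss
  at least $\frac38$.
\end{proof}

\section{Extensions\label{sec:extensions}}

We now check the other readings of~\cite{Master}. Since $T_0$ is not
an integer, $T \geq T_0$ implies $L \geq 2$. If $L = 2$, then
$T \leq 8\ln(p)$ and so $U_T \geq 2D$.

\emph{The rates.} The proof in~\cite{Master}, unlike the pseudocode,
places epochs of lengths $T_0,T_1,\dots$ end to end from time zero,
with rate $\sqrt{\ln(p)/T_k}$ in epoch $k$. The staircase argument
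still applies, now with $\eta_T \geq \sqrt{\ln(p)/(2T)}$. The bound
$U_T$ follows because $\sqrt2(L+1) \leq 2\sqrt2L$. The proof of
Theorem~\ref{thrm:lower} applies to these rates without change.

One may also use arbitrary rates in $[0,\frac12]$ for $t \leq T_0$
in~\eqref{eq:rates}. We always have $\ell_t \leq 2D$, which gives the
bound $U_T$ when $L = 2$. When $L \geq 3$, the initial slots
contribute at most $2DT_0 \leq 2\sqrt2D\sqrt{T\ln(p)}$. The others
contribute at most $D(L+1)\sqrt{T\ln(p)}$ by~\eqref{eq:weighted},
whose proof did not use monotonicity. Finally,
$L+1+2\sqrt2 \leq 2\sqrt2L$.

\emph{The diagonal.} Let $\phi'$ be $\phi$ with its diagonal entries
doubled. Suppose that $m_t$ and $\ell_t$ are computed from $\phi'$, as
printed in~\cite{Master}. The main theorem then fails, whether $\mu$
uses $\phi$ or $\phi'$. Take
\begin{equation*}
  b = (1,5,26)/32, \qquad \Scal = \set{(0,0),(6,1),(8,2)},
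\end{equation*}
with $x_t = 0$ for $t \leq 4$ and $x_t = (1,0)$ afterwards. Nothing is
updated before slot $5$, and from then on the expert selects $(6,1)$.
In slot $5$ the learner selects $(8,2)$, so $m_5 = (2,-\frac12,0)$.
Since $\eta_5 = \frac12$, the first weight becomes zero and remains
zero. In every later slot the learner selects $(0,0)$ and loses
$\hat b_t(1,2)+\frac7{32}$. The average loss does not tend to zero.

A reader who prefers to keep $\phi'$ in both $\mu$ and the loss can
instead halve the printed $m_t$. Our proof used only the linearity of
$\phi$ and~\eqref{eq:width}, so it applies to $\phi'/2$.
Theorem~\ref{thrm:finite} then holds with $2D$ in place of $D$, and
the main theorem keeps its original bound $U_T$. For $L \geq 3$ this
is because $2(L+1) \leq 2\sqrt2L$. For $L = 2$ all the rates
in~\eqref{eq:rates} up to time $T$ equal $\frac12$, and the average
loss is at most $D(1+4\ln(p)/T) \leq 2D \leq U_T$.

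\section{Conclusions and Future Work\label{sec:conclusions}}

We have derived the guarantees of~\cite{Master} from the inequality
$\hat b_{T+1} \leq 1$ and the sign of the loss. The factor $\ln(T)$
comes from the sum of the squared learning rates, and it cannot be
removed for this algorithm.

The example that forces this factor keeps the expert exactly
indifferent among three configurations for a long time. It would be
interesting to know which conditions on the arrivals let the same
algorithm avoid the logarithm.

\end{document}
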